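# The Limits of Anticipating Gaming: Undecidability and Inapproximability in (Fair) Strategic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a score decides who gets a loan or a job, applicants choose between earning a higher score and faking one. Alhanouti and Naghizadeh (2025) model this choice with one score and three actions that have fixed costs and random effects, and they characterize the firm's optimal threshold. We ask how far their analysis extends beyond deterministic thresholds. The gain can be as large as possible: a lottery over two thresholds can make every unqualified agent improve where no single threshold makes any of them improve. However, once the threshold may be randomized, it is *undecidable* whether the optimal utility, or the optimal improvement rate, reaches a given rational value. It is also NP-hard to tell whether almost all or almost none of the unqualified agents can be induced to improve, and whether demographic parity is almost free or costs almost all of the firm's utility. The results on improvement also hold for arbitrary classifiers. All of them hold for piecewise polynomial densities and under every tie-breaking rule.

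## 1 Introduction

Lenders, employers and schools publish decision rules, and the people they evaluate react to them. A borrower may pay down debt or rent a credit line, and a student may study or cheat. Both choices raise the score by an uncertain amount, but only one makes the person more qualified. A firm that foresees these reactions would like to choose its rule accordingly.

Alhanouti and Naghizadeh (2025), henceforth AN, study a compact model of this problem. Each agent has a real-valued score and may improve, manipulate, or do nothing. Improvement costs more than manipulation and gives a stochastically larger boost. AN classify the responses to a threshold into three types and derive optimality conditions for the threshold. They also argue that induced improvement can supply fairness at little cost. In their Type 3 regime no threshold induces improvement, so these benefits are absent.

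This paper examines what is lost by the restriction to thresholds, and whether it can be recovered. The mildest extension lets the firm draw its threshold from an announced distribution, so that a higher score still never hurts. In Type 3, this can raise the improvement rate from zero to one (Corollary 3). Yet our main result, Theorem 6, shows that no algorithm decides whether the optimal improvement rate is at least 3/4, or whether the optimal utility is at least a given rational. Theorem 7 shows that polynomial-time approximation fails too: for every $\gamma>0$, it is NP-hard to separate an optimal improvement rate of at least $1-\gamma$ from one of at most $\gamma$.

The technical difficulty is that the model appears to have no room for computation. It is played once, and all unqualified agents share the same costs and the same two boost distributions. We show that these two distributions can encode a whole system of linear differential inequalities, with the initial score playing the role of time. The choice between improvement and manipulation then supplies the branching needed to simulate a counter machine.

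In Section 6.1 we turn to two groups with identical costs and boosts. It is NP-hard to tell whether demographic parity costs them almost none or almost all of the firm's utility (Corollary 8).

In summary, the restriction to thresholds can forfeit all of the available improvement, but without further assumptions it cannot be lifted while keeping the problem solvable.

## 2 Related Work

Known hardness results in strategic classification rely on many available moves. Hardt et al. (2016) prove inapproximability for general cost functions. Kleinberg and Raghavan (2020) study agents who can both game and improve. For such agents, Ahmadi et al. (2022) prove NP-hardness on graphs and in growing dimension, and give algorithms in two dimensions. Our bounds hold in one dimension with three actions. To our knowledge, Theorem 6 is the first undecidability result for optimizing a strategic classifier.

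The benefits of randomized classifiers were shown by Braverman and Garg (2020) and Geary and Gouk (2025). As in those papers, our agents respond before the randomness is resolved. Zuo and Khalili (2025) let agents respond to the realized threshold, which makes the objective linear in the lottery.

Bayesian contract design is also closely related. It is APX-hard with a constant number of actions (Guruganesh et al., 2021). Castiglioni et al. (2021) rule out every constant factor, using a number of actions that grows with the factor. With a one-dimensional cost type and a constant number of actions, it is tractable (Alon et al., 2021). Castiglioni et al. (2025) embed general types into one dimension by adding actions. Our embeddings play a similar role while keeping three actions. Contracts involve payments, so our theorems do not directly transfer to them.

Finally, we use several known ideas. Sets with distinct differences go back to Erdős and Turán (1941). Infinite computations were compressed into bounded continuous time by Asarin and Maler (1998), and Blondin and Haase (2017) study continuous counter systems with zero tests. Our gap lemma for linear inequalities is in the tradition of Amaldi and Kann (1995) and Guruswami and Raghavendra (2009), and uses many provers as in Feige (1998).

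## 3 Problem Setting and Preliminaries

We use the model of AN, with a single group until Section 6.1.

### 3.1 The agents

A fraction $\alpha$ of agents are qualified ($y=1$), and the rest are unqualified ($y=0$). Scores $x\ge0$ have density $G^y$. Each agent chooses manipulation $M$, improvement $I$, or nothing $N$. Manipulation adds a random boost with density $\tau_M$ and leaves the label unchanged. Improvement adds a boost with density $\tau_I^y$ and makes the agent qualified. We fix the costs at the values in AN's main experiment:
$$C_N=0,\qquad C_M=0.2,\qquad C_I=0.3.$$
Let $S_M(d)$ and $S_I(d)$ be the probabilities that a boost from $\tau_M$ and from $\tau_I^0$, respectively, is at least $d$.

### 3.2 The firm

A *classifier* is a measurable $\pi:\mathbb R\to[0,1]$ giving the acceptance probability of each final score. It is *deterministic* if its values lie in $\{0,1\}$. A *randomized threshold* has $\pi(x)=\nu([-\infty,x])$ for a probability measure $\nu$ on $[-\infty,\infty]$. AN treat the case where $\nu$ is a point mass.

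### 3.3 Agents' utility

Let $P_w(x)$ be the acceptance probability after action $w$. Each agent maximizes $P_w(x)-C_w$. Unless stated otherwise, $P_w$ refers to unqualified agents. Thus $P_N=\pi$, and under a randomized threshold
$$P_w(x)=\int S_w(\theta-x)\,d\nu(\theta),\qquad w\in\{M,I\}.$$
A tie-breaking rule assigns a measurable best response to each classifier. Our lower bounds hold for every such rule.

### 3.4 The firm's utility

The firm gains 1 for each accepted agent who ends up qualified and loses 1 for each other accepted agent. Let $U$ be its expected utility. Let $\mathrm{Imp}$ be the fraction of unqualified agents who improve, so that the post-strategic qualification rate is $\alpha+(1-\alpha)\mathrm{Imp}$. We write $U^*$ and $\mathrm{Imp}^*$ for the suprema over a stated class of classifiers.

**Definition 1.** An instance is *standard* if:

1. All densities have bounded support and are piecewise polynomial of degree at most three. Their coefficients and breakpoints, and $\alpha$, are rational.
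2. $G^0$ and $G^1$ are continuous, and $G^1$ is $G^0$ times a strictly increasing function.
3. $\tau_I^1$ first-order stochastically dominates $\tau_I^0$, which in turn dominates $\tau_M$.
4. The equation $S_I(d)-S_M(d)=C_I-C_M$ has at most one solution between the smallest boost under $\tau_I^0$ and the largest under $\tau_M$. No deterministic threshold makes an unqualified agent improve.

Items 2 and 3 are AN's Assumptions 1, 2 and 4, with the likelihood ratio taken on the common support. Item 4 says that unqualified agents have at most one flip feature and a Type 3 response.

Over deterministic thresholds, standard instances can be solved exactly. With a fixed priority order for ties, the response regions form a finite partition that shifts with $\theta$. Both objectives are therefore piecewise polynomial in $\theta$, with algebraic coefficients.

## 4 Agents' Strategic Behavior

We begin with an example of why a lottery helps. Let $S_I$ and $S_M$ interpolate the following values linearly.

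| $d$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $S_I$ | 1 | 1 | 0.28 | 0.26 | 0 |
| $S_M$ | 1 | 0.92 | 0.20 | 0 | 0 |

Wherever $S_I\ge0.3$ we have $S_I-S_M\le0.08$, so no threshold induces improvement. Now let an agent face a fair coin between thresholds at distances 1 and 3. Improving gives utility $0.33$, while manipulating gives $0.26$. The low threshold makes acting worthwhile, and the high one separates the two actions.

We next show that such lotteries can present different agents with almost arbitrary linear constraints. Fix positive integers $m,n$ and an integer $1/\epsilon\ge200$. Set
$$x_i=20\big(2(m+1)i^2+i\big)\ \ (0\le i\le m),\qquad X=x_m+20,\qquad D=\frac{100(n+2)X}{\epsilon^2},$$
$$\eta=\frac1{14D},\qquad \theta_j=1.6D+3Xj\ \ (0\le j\le n),\qquad\theta_{n+1}=1.8D .$$

*Cohort* $i$ consists of the unqualified agents $(i,t)$ with score $x_i+t$, for $t\in[0,1]$. Given rational weights $g_i\ge0$ with sum $g>0$, let
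$$G^0(x)=\sum_i\frac{g_i}{g}\varphi(x-x_i),\qquad\varphi(t)=6t(1-t)\mathbf 1_{[0,1]}(t),\qquad G^1(x)\propto(1+x)G^0(x).$$
The boost $\tau_I^1$ is uniform on $[D_1,2D_1]$ for a rational $D_1\ge6D$.

*Slot* $j$ is the interval $[\theta_j-4,\theta_j+4]$. Given a lottery $\nu$, let $\nu_j$ be its restriction to slot $j$, translated to $[-4,4]$. Let $\mu$ be its mass outside all slots. Define
$$o_i(t)=P_I(x_i+t)-0.3,\qquad F_i(t)=\frac{P_I(x_i+t)-P_M(x_i+t)-0.1}{\eta}.$$
Agent $(i,t)$ is *eligible* if $o_i(t)\ge0$ and $F_i(t)\ge0$. Only eligible agents can improve.

**Lemma 2.** *For $0\le i\le m$ and $0\le j\le n+1$, let $c_i\in[-\frac12,\frac12]$, and let $k_{ij}:[-5,5]\to[-\frac12,\frac12]$ be 1-Lipschitz and piecewise quadratic, all with rational data. Suppose $k_{ij}=0$ when $i=0$ or $j\in\{0,n+1\}$. Write*
$$L_i(t)=c_i+\sum_j\int k_{ij}(s-t)\,d\nu_j(s).$$
*One can compute, in polynomial time, boosts that give a standard instance with the following properties.*

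- *(a) For all $\nu$, $i$ and $t$, $F_i\le L_i-o_0/\epsilon+3\mu$. For each $\nu$, all cohorts except at most one satisfy this with $-3\mu$ in place of $3\mu$. We call the remaining cohort, if any, exceptional.*
- *(b) Always $o_i\le o_0+\epsilon^2$, and $o_i\ge o_0+16(1-\mu)/D$ for $i\ge1$. Eligible agents have $o_i\le2\epsilon$.*
- *(c) For $\theta$ in a slot, $S_I(\theta-x_i-t)-x_i/D$ is the same for all $i\ge1$.*
- *(d) Let $\nu_1,\dots,\nu_n$ be measures on $[-1,1]$ with total mass at most $1/4$, and let $o\in(0,0.01]$. Adding atoms at $\theta_0$ and $\theta_{n+1}$ completes them to a lottery with $\mu=0$, $o_0\equiv o$ and $F_i=L_i-o/\epsilon$. Under it, agent $(i,t)$ improves if $F_i(t)>0$ and manipulates if $F_i(t)<0$, and all qualified agents are accepted.*

The proof is in Appendix A.1. Intuitively, each cohort sees each slot at a different distance, so each $k_{ij}$ can be written into its own part of the manipulation density. Part (a) says that using thresholds outside the slots hurts all cohorts but one.

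Taking $m=n=1$, $g_0=0$, $c_1=1/2$, all $k_{ij}=0$, $\nu_1=0$ and $o=\epsilon^2$ gives the following.

**Corollary 3.** *There is a standard instance in which every deterministic threshold has $\mathrm{Imp}=0$, and a lottery over two thresholds has $\mathrm{Imp}=1$.*

A similar embedding holds for arbitrary classifiers. It uses cohorts $1,\dots,m$ and slots $1,\dots,n$, with $g_0=0$. We write $\kappa^\pm$ for the positive and negative parts of a function $\kappa$.

**Lemma 4.** *Let $c_i$ be rational, and let $\kappa_{ij}$ be piecewise linear functions with rational data, supported in $[-3,3]$. Suppose that the sets $\{\kappa_{ij}>0\}$ and $\{\kappa_{ij}<0\}$ are more than 1 apart, and that $c_i+\sum_j\int\kappa_{ij}^+>0$. For a classifier $\pi$, put $f_j(s)=\pi(\theta_j+s)$ on $[-4,4]$, and*
$$L_i(t)=c_i+\sum_j\int\kappa_{ij}(s-t)f_j(s)\,ds.$$
*One can compute, in polynomial time, boosts that give a standard instance in which agent $(i,t)$ improves only if $L_i(t)\ge0$. Conversely, any measurable $f_j:[-4,4]\to[0,1]$ extend to a classifier under which every agent with $L_i(t)>0$ strictly prefers to improve. This classifier is deterministic outside the slots and zero on $[0,X]$.*

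## 5 The Firm's Optimal Policy

The lemmas above turn the firm's problem into one of satisfying as many linear inequalities as possible at each "time" $t\in[0,1]$. We now show that such systems can simulate a two-counter machine, whose halting problem is undecidable (Minsky, 1967).

Our systems have finitely many *smooth variables*, which are $C^1$ functions on $[0,1]$. They also have continuous variables: a slack $e$, and $K\ge1$ *pairs* $(v_1,v_2)$. A *form* is a nonconstant affine expression, with rational coefficients, in the variables and the derivatives of the smooth variables. No form contains both a variable and its own derivative.

**Proposition 5.** *From a two-counter machine one can compute such variables and a finite list of forms, called hard forms and including $e$, with the following properties.*

- *(a) For any choice of the variables, there are only countably many $t$ at which all hard forms are nonnegative and some pair has $\max(v_1,v_2)\le2e$.*
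- *(b) If, at every $t$, all hard forms are nonnegative and every pair has $\min(v_1,v_2)\le2e$, then the machine runs forever.*
- *(c) If the machine runs forever, then for each constant $e\in(0,1]$ the other variables can be chosen so that:*
  - *the pairs do not depend on $e$, and for almost every $t$ each pair has one zero member and one positive member;*
  - *for almost every $t$, all hard forms are at least $e/100$ once $e$ is small enough;*
  - *the smooth variables have Lipschitz second derivatives, and their derivatives of orders $0$ to $3$ are bounded by an absolute constant;*
  - *each member $v$ of a pair is Lipschitz, and $|v|$, $|v'|$ and the total variation of $v'$ are bounded by an absolute constant.*

The firm will be rewarded for each hard form that it satisfies, and for each inequality $v_1\le e$ or $v_2\le e$. Satisfying one member of a pair amounts to choosing a branch of the computation. Part (a) prevents the firm from collecting both rewards by keeping agents indifferent. The slack in part (c) makes preferences strict, so tie-breaking plays no role.

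**Theorem 6.** *There is an algorithm that maps each two-counter machine to a standard instance and a rational $\bar U$ such that, over randomized thresholds:*

- *(i) if the machine runs forever, then $\mathrm{Imp}^*=3/4$ and $U^*=\bar U$;*
- *(ii) if it halts, then $\mathrm{Imp}^*<3/4$ and $U^*<\bar U$.*

*A second algorithm produces a standard instance and a rational $r$ such that $\mathrm{Imp}^*=r$ if the machine runs forever, and $\mathrm{Imp}^*<r$ otherwise. This holds both over all classifiers and over deterministic classifiers.*

The proofs are in Appendix A.2. Step $k$ of the machine is carried out by the agents with $t\in[1-2^{-k},1-2^{-k-1}]$. Thus an infinite computation fits into a bounded range of scores.

The theorem limits any extension of AN's optimality conditions. For deterministic thresholds, the optimum reduces to finitely many polynomial problems. For randomized thresholds, there is no computable reduction to finitely many polynomial equations and inequalities, because such systems are decidable.

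## 6 Effects of Anticipating Strategic Behavior

A firm might settle for a rough estimate of how much improvement it can induce. The next result shows that even this is hard.

**Theorem 7.** *Fix $\gamma\in(0,0.1)$ and one of three classes: randomized thresholds, deterministic classifiers, or all classifiers. It is NP-hard to distinguish standard instances with*
$$\mathrm{Imp}^*\ge1-\gamma\quad\text{and}\quad U^*\ge0.3-\gamma$$
*from standard instances with $\mathrm{Imp}^*\le\gamma$ and $U^*\le\gamma$.*

The proof is in Appendix A.3. Since $\mathrm{Imp}^*\in[0,1]$, the additive gap is the largest possible. Unless P = NP, no polynomial-time estimate beats the constant guess $1/2$ by a fixed amount in worst-case error, and neither objective has a constant-factor approximation.

Our instances leave many agents close to indifference, and this feature matters. Rounding a nondecreasing $\pi$ to the nearest multiple of $1/k$ gives a lottery over at most $k$ thresholds, and moves each $P_w$ by at most $1/(2k)$. Hence $k$ thresholds retain every agent who prefers improvement by a margin greater than $1/k$.

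### 6.1 Effects of fairness interventions

Now consider two equally large groups, $a$ and $b$, each facing its own randomized threshold. Demographic parity (DP) requires equal post-strategic acceptance rates. Let $U^*_{\rm DP}$ be the optimal utility under this constraint.

**Corollary 8.** *Fix $\gamma\in(0,0.1)$. It is NP-hard to distinguish $U^*_{\rm DP}\ge(1-\gamma)U^*$ from $U^*_{\rm DP}\le\gamma U^*$. This holds even when $U^*\ge0.15$ and both groups are standard, with identical costs and boosts. In the first case, a fair policy makes a $1-\gamma$ fraction of the unqualified agents in the disadvantaged group $b$ improve. In both cases, fair deterministic thresholds earn at most $\gamma U^*$.*

The corollary supports AN's observation that improvement can pay for fairness, and shows that it can do so even in Type 3. It also shows that, unless P = NP, no efficient test identifies when this happens.

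## 7 Conclusion and Future Work

We studied AN's model without its restriction to deterministic thresholds. Richer policies can turn no improvement into universal improvement. However, the optimum becomes undecidable and NP-hard to approximate, and the price of demographic parity becomes NP-hard to estimate.

Several questions remain. Our unqualified agents have Type 3 responses, and our score densities do not satisfy the symmetry assumption that AN use for their comparative statics. We do not know whether the bounds persist for Type 1 responses, unimodal scores, or boosts ordered by likelihood ratio. For non-monotone classifiers, we proved undecidability for the improvement rate only.

## References

- S. Ahmadi, H. Beyhaghi, A. Blum, K. Naggita (2022). On classification of strategic agents who can both game and improve. arXiv:2203.00124.
- S. Alhanouti, P. Naghizadeh (2025). Anticipating gaming to incentivize improvement: Guiding agents in (fair) strategic classification. arXiv:2505.05594.
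- T. Alon, P. Dütting, I. Talgam-Cohen (2021). Contracts with private cost per unit-of-effort. *EC*.
- E. Amaldi, V. Kann (1995). The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoret. Comput. Sci.* 147.
- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy (1998). Proof verification and the hardness of approximation problems. *J. ACM* 45.
- E. Asarin, O. Maler (1998). Achilles and the tortoise climbing up the arithmetical hierarchy. *J. Comput. Syst. Sci.* 57.
- M. Blondin, C. Haase (2017). Logics for continuous reachability in Petri nets and vector addition systems with states. *LICS*.
- M. Braverman, S. Garg (2020). The role of randomness and noise in strategic classification. arXiv:2005.08377.
- M. Castiglioni, J. Chen, M. Li, H. Xu, S. Zuo (2025). A reduction from multi-parameter to single-parameter Bayesian contract design. *SODA*; arXiv:2404.03476.
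- M. Castiglioni, A. Marchesi, N. Gatti (2021). Bayesian agency: Linear versus tractable contracts. arXiv:2106.00319.
- P. Erdős, P. Turán (1941). On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.* 16.
- U. Feige (1998). A threshold of ln n for approximating set cover. *J. ACM* 45.
- J. Geary, H. Gouk (2025). Strategic classification with randomised classifiers. arXiv:2502.01313.
- G. Guruganesh, J. Schneider, J. Wang (2021). Contracts under moral hazard and adverse selection. *EC*.
- V. Guruswami, P. Raghavendra (2009). Hardness of learning halfspaces with noise. *SIAM J. Comput.* 39.
- M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters (2016). Strategic classification. *ITCS*.
- J. Kleinberg, M. Raghavan (2020). How do classifiers induce agents to invest effort strategically? *ACM Trans. Econ. Comput.* 8.
- M. Minsky (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.
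- R. Raz (1998). A parallel repetition theorem. *SIAM J. Comput.* 27.
- Z. Zuo, M. M. Khalili (2025). Individual fairness in strategic classification. *NeurIPS*; arXiv:2602.05084.

## A Supplementary Material

### A.1 Proofs for Section 4

We first record a property of the layout. For $i\ne i'$,
$$(x_i-x_{i'})/20=(i-i')\big(2(m+1)(i+i')+1\big).$$
The residue modulo $2(m+1)$ determines $i-i'$, and the value then determines $i+i'$. Also, $|x_i-x_{i'}|<X$, and the $\theta_j$ are at least $3X$ apart. Hence the numbers $\theta_j$ and $\theta_j+x_i-x_{i'}$, for $i\ne i'$, are distinct multiples of 20.

For $i'\ne i$, call $\theta_j+x_i-x_{i'}+[-4,4]$ a *private interval* of cohort $i$. Slots and private intervals are pairwise disjoint. The *zones* $Z_{ij}=\theta_j-x_i+[-3,3]$ are also pairwise disjoint, with centers at least 20 apart. By construction:

($*$) If $\theta-x_i-t\in Z_{i'j}$ with $t\in[0,1]$, then $\theta$ lies in slot $j$ when $i'=i$, and in a private interval of cohort $i$ otherwise.

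Let $\chi$ equal 1 on $[-2,2]$, vanish outside $[-3,3]$, and be linear in between.

#### A.1.1 Proof of Lemma 2

**The boosts.** Let $\tau_I^0$ be uniform on $[D,2D+4(n+2)]$ with the $n+2$ *gaps* $[\theta_j-2,\theta_j+2]$ removed. Its density is $1/D$. Put $A=S_I-0.3$. Then $A\in[0.09,0.11]$ on zones with $j\le n$, and $A\in[-0.11,-0.09]$ on zones with $j=n+1$.

Let $h=-10$ outside the zones. For $d=\theta_j-x_i+r\in Z_{ij}$, let
$$h(d)=-10+\chi(r)\Big[10+c_i+k_{ij}(r)+\frac{A(d)-A(d+x_i)}{\epsilon}\Big].$$
The fraction lies in $[0,\epsilon]$ and is 1-Lipschitz in $d$. So $-10\le h\le2$, and $h$ is 14-Lipschitz. On each gap, $h=c_0$.

Put $B=h-A/\epsilon$, so that $\eta|B|<0.01$. Define
$$S_M=\max\{0,\ S_I-0.1-\eta B\}\quad\text{on }[D,\infty),$$
and extend $S_M$ linearly to $[0,D]$ with $S_M(0)=1$.

The second entry of the maximum equals $0.2+(1+\eta/\epsilon)A-\eta h$. It is constant on each gap and has slope at most $-1/D+14\eta=0$ on the support of $\tau_I^0$. Beyond that support it is negative. Hence $S_M$ is a survival function, with a piecewise quadratic density, and $S_M\le S_I$. Moreover,
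$$S_I-S_M-0.1\le\eta B\quad\text{everywhere.}\tag{1}$$
For $d\le D$ this holds because the left side is nondecreasing and $B$ is constant. Equality holds from $D$ up to the largest manipulation boost, a range that contains every zone.

Since $1/\epsilon\ge200$, the function $B$ has the sign of $-10\epsilon-A$, both on and off the zones. So $B$ has exactly one zero, and $B<0$ wherever $A\ge0$. This gives item 4 of Definition 1, and the instance is standard.

**Part (a).** Let $\tilde B(\theta)=B(\theta-x_i-t)+A(\theta-t)/\epsilon$. By (1),
$$F_i+o_0/\epsilon\le\int\tilde B\,d\nu.$$
For $\theta=\theta_j+s$ in slot $j$, the definition of $h$ gives
$$\tilde B(\theta)\le c_i+k_{ij}(s-t),\quad\text{with equality if }|s-t|\le2.\tag{2}$$
For other $\theta$, we use $\tilde B(\theta)\le h(\theta-x_i-t)$. By ($*$), this is at most 2 on the private intervals of cohort $i$, and equals $-10$ elsewhere.

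Let $\mu_i$ be the mass of those private intervals. Then
$$F_i+o_0/\epsilon\le L_i-c_i\mu+2\mu_i-10(\mu-\mu_i)\le L_i+12\mu_i-9\mu .$$
Since $\sum_i\mu_i\le\mu$, at most one cohort has $\mu_i>\mu/2$. This proves (a).

**Parts (b) and (c).** The function $S_I$ is nonincreasing and $(1/D)$-Lipschitz, so $0\le o_i-o_0\le X/D\le\epsilon^2$.

Let $\theta$ lie in a slot and let $i\ge1$. The interval $[\theta-x_i-t,\theta-t]$ has length at least 20 and meets at most one gap, so $S_I$ drops by at least $16/D$ across it. This gives the lower bound in (b). The points $\theta-x_i-t$ for $i\ge1$ all lie in one interval on which $S_I$ has slope $-1/D$, which gives (c).

Finally, (1) gives $F_i\le2-o_i/\epsilon$, so eligible agents have $o_i\le2\epsilon$.

**Part (d).** For every threshold $\theta$ used, $\theta-t$ stays in one gap as $t$ varies. So $o_0$ is constant in $t$. Putting all the remaining mass at $\theta_0$ gives $o_0\ge0.09$, and putting it all at $\theta_{n+1}$ gives $o_0<0$. Some split therefore gives $o_0=o$.

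Equality holds in (1) and (2), so $F_i=L_i-o/\epsilon$. Since $P_N=0<o_i$, improving beats doing nothing, and the sign of $F_i$ decides the action. A qualified agent is accepted surely by improving, for utility $0.7$. Manipulation succeeds with probability at most $0.41$, so every qualified agent improves. ∎

#### A.1.2 Proof of Lemma 4

Rescale each $L_i$ by a positive factor so that $c_i+\sum_j\int\kappa_{ij}^+=1$. Let
$$\kappa(d)=\sum_{i,j}\kappa_{ij}(d-\theta_j+x_i),\qquad Q^\pm=\int\kappa^\pm,\qquad \zeta=\frac{0.01}{1+Q^++Q^-}.$$
Write $\mathbf 1_p$ for the indicator of $[pD,pD+1]$, and set
$$\tau_M=0.06\,\mathbf 1_1+\zeta\kappa^-+(0.04+\zeta-\zeta Q^-)\mathbf 1_3+(0.9-\zeta)\mathbf 1_5,$$
$$\tau_I^0=\zeta\kappa^++0.04\,\mathbf 1_2+(0.06+\zeta-\zeta Q^+)\mathbf 1_4+(0.9-\zeta)\mathbf 1_5 .$$
Both are densities, and $\kappa$ is supported in $(1.5D,1.7D)$. Accumulating their masses from left to right gives $0\le S_I-S_M\le0.07$. So the instance is standard.

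For agent $(i,t)$, the difference $P_I-P_M$ has three parts:

- The indicator blocks contribute at most $0.1+\zeta-\zeta Q^+$.
- The zones $Z_{i'j}$ with $i'\ne i$ contribute at most $\zeta(Q^+-1+c_i)$.
- The zones $Z_{ij}$ contribute exactly $\zeta(L_i(t)-c_i)$.

Hence $P_I-P_M\le0.1+\zeta L_i(t)$, which proves the first claim.

For the converse, use the given $f_j$ on the slots. Set $\pi=1$ on $[pD,pD+X]$ for $p=2,4,5$, and on the sets
$$\theta_j+x_i-x_{i'}+[0,1]+\{\kappa_{i'j}>0\},\qquad i\ne i'.$$
Set $\pi=0$ elsewhere. The displayed sets lie in distinct private intervals. Also, $[0,1]+\{\kappa_{i'j}>0\}$ is disjoint from $[0,1]+\{\kappa_{i'j}<0\}$. Therefore all three bounds are attained for every $(i,t)$. Since $P_I\ge0.89$ and $P_N=0$, the claim follows. ∎

### A.2 Proofs for Section 5

#### A.2.1 Proof of Proposition 5

**The machine.** We describe a deterministic two-counter machine by finitely many rules. Rule $q$ has a test, which requires each counter either to be $0$ or to be at least $1$. It also has an increment $\mathbf d_q\in\{-1,0,1\}^2$ and a set of successors, written $q\to q'$.

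A configuration is a pair $(q,\mathbf n)$, where $\mathbf n\in\mathbb N^2$ passes the test of $q$. If $q$ has no successors, the machine halts. Otherwise $\mathbf n+\mathbf d_q$ passes the test of exactly one successor, which gives the next configuration. The machine starts at $(q_0,\mathbf 0)$.

Call two rules *adjacent* if one is a successor of the other. By recording the step number modulo 4, we may assume that there are no loops, no 2-cycles, and no three pairwise adjacent rules.

Give each rule a block $z_q(t)\in\mathbb R^3$ of smooth variables. Let $\mathcal C_q$ be the cone of vectors $(\xi_0,\xi_1,\xi_2)$ with $\xi_0\ge0$ and, for each counter $l$, with $\xi_l=0$ or $\xi_l\ge\xi_0$ as the test of $q$ prescribes. Define
$$R_q(\xi_0,\boldsymbol\xi)=\tfrac1{16}(\xi_0,\boldsymbol\xi+\xi_0\mathbf d_q),\qquad Y_q=z_q+\sum_{q'\to q}R_{q'}z_{q'}+R_q^{-1}\sum_{q\to q'}z_{q'} .$$
Let $z^0$ have block $q_0$ equal to $(1,0,0)$ and all other blocks zero. A $C^1$ path $z$ is *valid* if:

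- (P1) $z(0)=z^0$, $z(1)=0$, and $z_q(t)\in\mathcal C_q$ for all $q$ and $t$;
- (P2) distinct non-adjacent blocks are never both nonzero;
- (P3) $Y_q'(t)=0$ whenever $z_q(t)\ne0$.

**A valid path implies that the machine runs forever.** Suppose that the machine halts after $p_0$ steps. Call a vector *$q$-good* if it equals $16^{p-p_0}(1,\mathbf n)$, where $(q,\mathbf n)$ is a configuration that halts in exactly $p$ steps. Good vectors are nonzero, and a bounded set contains only finitely many of them.

Let $\Omega$ be the set of $t$ for which some $q$ has $z_q(t)\ne0$ and $Y_q(t)$ is $q$-good. Then $0\in\Omega$ and $1\notin\Omega$. By (P3), $\Omega$ is open in $[0,1]$. We show that it is also closed, which contradicts connectedness.

Let $s_k\in\Omega$ converge to $t$. Passing to a subsequence, assume that they share a witness $q$. Then $Y_q(t)=16^{p-p_0}(1,\mathbf n)$ is $q$-good. If $z_q(t)\ne0$, we are done.

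Otherwise, some $q'$ adjacent to $q$ has $z_{q'}(t)\ne0$. No other block is nonzero at $t$, since three blocks would then be nonzero at $s_k$ for large $k$, contrary to (P2). So $Y_{q'}(t)=z_{q'}(t)\in\mathcal C_{q'}$. There are two cases.

- If $q\to q'$, this vector is $16^{p-1-p_0}(1,\mathbf n+\mathbf d_q)$. Membership in $\mathcal C_{q'}$ shows that $(q',\mathbf n+\mathbf d_q)$ is the configuration following $(q,\mathbf n)$.
- If $q'\to q$, it is $16^{p+1-p_0}(1,\mathbf n-\mathbf d_{q'})$. Then $(q',\mathbf n-\mathbf d_{q'})$ is a configuration, and by determinism it is followed by $(q,\mathbf n)$.

In both cases $Y_{q'}(t)$ is $q'$-good, so $t\in\Omega$.

**The hard forms.** Let $\|z_q\|$ be the sum of the coordinates of $z_q$. Given (P1), conditions (P2) and (P3) amount to finitely many *clauses* "$\ell_1\le0$ or $\ell_2\le0$". For (P2), take $(\ell_1,\ell_2)=(\|z_q\|,\|z_{q'}\|)$. For (P3), take $\ell_1=\|z_q\|$, and let $\ell_2$ range over the coordinates of $\pm Y_q'$.

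Give each clause a pair $(v_1,v_2)$, and add smooth variables $T,\rho,\psi$. The *basic inequalities* are the following, where equations and absolute values stand for two inequalities each:

- $z_q\in\mathcal C_q$, and coordinatewise $|z-z^0|\le6T$ and $|z|\le6(1-T)$;
- $\rho'=2T-2$;
- for each clause, $v_1,v_2\ge0$, $\ v_1\ge\ell_1$, $\ v_2\ge\ell_2$, $\ v_1+v_2\ge|\psi|$ and $v_1+v_2\ge|\psi'-\rho|$.

The hard forms are $\ell+e$ for each basic inequality $\ell\ge0$, together with
$$e,\qquad T,\qquad1-T,\qquad T'-1-e/100,\qquad v_1+v_2-5e\ \text{ for each pair}.$$

**Part (a).** At such a time, $5e\le v_1+v_2\le4e$, so $e=0$ and $v_1=v_2=0$. Hence
$$\psi=0,\qquad\psi'=\rho,\qquad\rho'=2T-2,\qquad T'\ge1.$$
A $C^1$ function has only countably many zeros at which its derivative is nonzero. Apply this in turn to $\psi$, $\rho$ and $T-1$. Outside a countable set we obtain $\rho=0$, then $T=1$, and then $T'=0$, which is impossible.

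**Part (b).** We have $1\ge T(1)-T(0)\ge1+\int e/100$. So $e\equiv0$, $T(0)=0$ and $T(1)=1$. All basic inequalities therefore hold, and $\min(\ell_1,\ell_2)\le0$ for every clause. Thus $z$ is valid, and the machine runs forever.

**Part (c).** Let $(q_k,\mathbf n_k)$, $k\ge0$, be the infinite run. Let $z^k$ have block $q_k$ equal to $16^{-k}(1,\mathbf n_k)$ and all other blocks zero. Its entries are at most $(k+1)16^{-k}\le8^{-k}$.

Put $t_k=1-2^{-k}$, and call $[t_k,t_{k+1}]$ *step* $k$. Fix a smooth $\sigma:[0,1]\to[0,1]$ that is 0 on $[0,\frac13]$ and 1 on $[\frac23,1]$. On step $k$, set
$$z(t)=z^k+\sigma\big(2^{k+1}(t-t_k)\big)\,(z^{k+1}-z^k),$$
and let $z(1)=0$. For $p\le3$, the $p$th derivative of $z$ is $O((1-t)^{3-p})$. All implied constants in this proof are absolute.

On step $k$, only blocks $q_k$ and $q_{k+1}$ can be nonzero, and both $Y_{q_k}$ and $Y_{q_{k+1}}$ are constant. So each clause has an alternative that holds throughout the step, and we *select* one. Also, $|\ell_1|,|\ell_2|=O((1-t)^2)$.

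Fix a smooth 1-periodic function $\omega$ with $\omega(0)=0$ and $\omega'(0)=-\ln2$. Set
$$\rho=(1-t)^2,\qquad\psi=(1-t)^3\,\omega(\log_2(1-t)).$$
Then $\psi'''=O(1)$. Both $\psi$ and $\psi'-\rho$ vanish at every $t_k$ and have derivative $O(1-t)$.

For a given clause, let $\Sigma$ consist of the point 1 and those $t_k$ at which the selected alternative changes. For a large absolute constant $C$, put
$$v(t)=C(1-t)\operatorname{dist}(t,\Sigma).$$
On each step, give the selected member of the pair the value 0, and give the other member the value $v$. Both members are continuous, since $v$ vanishes on $\Sigma$. On each step, $v$ has at most two quadratic pieces, with $v'=O(1-t)$ and $v''=O(1)$. Summing over the steps bounds the total variation of $v_1'$ and $v_2'$.

We now check the basic inequalities with $T=t$.

- The cone constraints and $\rho'=2T-2$ are immediate. The bounds on $z$ hold because $z=z^0$ on $[0,\frac16]$ and its entries lie in $[0,8^{-k}]$ on step $k$.
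- We have $v\ge|\psi|$ and $v\ge|\psi'-\rho|$, because $\Sigma$ meets no step in its interior and $1-t$ varies by a factor of 2 on each step.
- It remains to bound the unselected $\ell$ by $v$. If $\operatorname{dist}(t,\Sigma)\ge(1-t)/6$, this follows from $|\ell|=O((1-t)^2)$. Otherwise, $t$ lies in the first or last third of its step, next to an endpoint in $\Sigma$. There $z$ is constant, so $\ell$ has its value at that endpoint, where both alternatives hold.

Finally, replace $T$ by $(1+e/50)t$. Each basic inequality changes by at most $6e/50$, so its hard form exceeds $e/100$. Also $T'-1-e/100=e/100$. For $t\in(0,1)$ different from every $t_k$, the forms $T$, $1-T$ and $v_1+v_2-5e$ have positive limits as $e\to0$. ∎

#### A.2.2 Proof of Theorem 6 for randomized thresholds

**Encoding the variables.** Give $e$ one slot and every other variable two slots of its own. For a constant $\beta$, define smooth variables $y$, pair members $v$, and the slack by
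$$y(t)=\beta\!\int\!\tfrac12(t-s)_+^2\,d(\nu_j-\nu_{j'})(s),\qquad v(t)=\beta\!\int\!(t-s)_+\,d(\nu_j-\nu_{j'})(s),\qquad e=\beta\,\nu_j([-4,4]).$$
For every lottery, $y$ is $C^1$, $v$ is continuous with $|v|\le5\beta$, and $e$ is a nonnegative constant. A small enough multiple of any form is then a function $L_i$ as in Lemma 2.

By Taylor's formula, the variables in Proposition 5(c) have such representations. Use the measures $y'''(s)\,ds$ and $dv'$ on $(0,1)$, together with atoms at $-1$, $-\frac12$ and $0$ for the Taylor polynomial. Take $\beta$ to be a large absolute integer times the number $n$ of slots used. Then the total mass is at most $1/4$.

**The cohorts.** Let there be $H$ hard forms and $K$ pairs. Put $W=K+1$ and $V=2HW+K$. We use four kinds of cohorts, with constants $\lambda,\Lambda,\Lambda'$ fixed below.

- Cohort 0 has weight $2V$ and $L_0=\lambda$.
- Each hard form $\ell$ has two cohorts, each with weight $W$ and $L_i=\lambda\ell$.
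- Each pair has four consecutive cohorts. The middle two have $L_i=\lambda(e-v_1)$ and weight $\frac12$ each. The outer two have $L_i=\lambda(e-v_2)$. Their weights are positive, sum to 1, and give the same weighted mean of the $x_i$ as the middle two.
- One *balancing* cohort has weight $g_*=2HW$ and
$$L_*=\lambda\Big(g_*^{-1}\sum_{\rm pairs}(v_1+v_2)-\Lambda e-\Lambda'\Big).$$

The total weight is $g=4V$. Let $g_{\min}\le\frac12$ be the smallest weight. Set $\alpha=\frac12$ and $1/\epsilon=\lceil200g/g_{\min}\rceil$, which determines $D$ and $\eta$. Then set $\Lambda=7g/\eta$ and $\Lambda'=10\beta K+2$. Last, choose a rational $\lambda>0$ so small that Lemma 2 applies, $\lambda\Lambda'\le1$, and $|L_i|\le1/D$ for all lotteries.

Call a set of cohorts *ideal* if it consists of cohort 0, all hard cohorts, and both cohorts of exactly one member of each pair. Every ideal set has weight $3V$. Let $\mathcal E_\nu(t)$ be the weight of the cohorts eligible at $t$.

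**Step 1: For almost every $t$, either $\mathcal E_\nu(t)\le3V-g_{\min}$ or the eligible set is ideal.**

If cohort 0 is ineligible, then $\mathcal E_\nu\le2V$. So suppose it is eligible, which gives $o_0\ge0$. By Lemma 2(a), $F_0+F_*\le L_0+L_*<0$, so the balancing cohort is ineligible. If some hard cohort is also ineligible, then $\mathcal E_\nu\le3V+K-W=3V-1$.

Otherwise, each hard form $\ell$ has an eligible cohort that is not exceptional. Hence $\lambda\ell\ge o_0/\epsilon+3\mu\ge0$. In particular, for $\ell=e$,
$$o_0/\epsilon+3\mu\le\lambda e.\tag{3}$$
An eligible cohort of a pair member $v$ has $0\le\lambda(e-v)+3\mu$, so $v\le2e$. By Proposition 5(a), outside a countable set of times no pair has eligible cohorts for both members. The eligible set is thus contained in an ideal set, which proves the claim.

**Step 2: If the machine halts, then $\sup_\nu\int\mathcal E_\nu\varphi<3V$.**

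The functions $S_I$ and $S_M$ are continuous on $[-\infty,\infty]$. So $\mathcal E_\nu(t)$ is upper semicontinuous in $\nu$ under weak convergence, and by Fatou's lemma so is its integral. The lotteries form a compact set, so the supremum is attained.

If it equaled $3V$, the eligible set would be ideal at almost every $t$. By Step 1 and continuity, the hypotheses of Proposition 5(b) would then hold, a contradiction. In particular, $\mathrm{Imp}^*<3/4$.

**Step 3: An upper bound on utility.** Let $u(t)$ be the firm's payoff from the agents $(i,t)$, weighted by $g_i$. Then
$$U\le\frac12+\frac1{2g}\int u\varphi,$$
with equality if all qualified agents are accepted.

For an ideal set $E$, let $\Gamma=\sum_{i\in E}g_ix_i-\sum_{i\notin E}g_ix_i$. By the choice of weights, $\Gamma$ does not depend on $E$. Put
$$\bar u=0.7V+\Gamma/D-\eta\lambda g_*\Lambda'\ \ge\ 0.7V-2\epsilon g,\qquad\bar U=\frac12+\frac{\bar u}{2g}.$$
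We claim that $u(t)\le\bar u$ for almost every $t$, and that $u(t)\le\bar u-g_{\min}/20$ for almost every $t$ at which the eligible set is not ideal. Recall from Lemma 2(b) that improvers have $P_I\le0.3+2\epsilon$.

If cohort 0 does not improve, the improvers weigh at most $2V$. If it improves and $\mu\ge1/D$, then every non-exceptional cohort has $F_i\le1/D-3/D<0$, so only cohort 0 improves. In both cases,
$$u\le0.6V+\epsilon g\le\bar u-g_{\min}/20.$$

Now suppose that cohort 0 improves and $\mu<1/D$. By Lemma 2(b), $P_N\le\mu<o_i$ for $i\ge1$. So every non-improver manipulates, and hence has $P_M\ge0.2$. If the improvers weigh at most $3V-g_{\min}$, then
$$u\le0.7V-0.5g_{\min}+2\epsilon g\le\bar u-g_{\min}/20.$$

By Step 1, the remaining case is that the improvers and the eligible cohorts form the same ideal set $E$. Using $P_M=P_I-0.1-\eta F_i$, we get
$$u=2V(0.3+o_0)+\sum_{i\ge1}\pm g_iP_I(x_i+t)+0.1V+\eta\sum_{i\notin E}g_iF_i,\tag{4}$$
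where the sign is positive exactly on $E$. The signed weights sum to zero. By Lemma 2(c), the signed sum equals $\Gamma/D$ if $\mu=0$, and is at most $\Gamma/D+2g\mu$ in general.

By (3), we have $o_0,\mu\le\lambda e$ and $F_i\le L_i+\lambda e$. In each pair, the improving member has $v\le2e$, so the other member has $L_i\le\lambda(3e-v_1-v_2)$. The terms $v_1+v_2$ cancel against those of the balancing cohort, leaving
$$\sum_{i\notin E}g_iF_i\le\lambda(4ge-\Lambda e-g_*\Lambda').$$
Therefore $u\le\bar u+\lambda e(3g+4\eta g-\eta\Lambda)\le\bar u$, which proves the claim.

Thus $U^*\le\bar U$. If the machine halts, Step 2 shows that the non-ideal times have $\varphi$-measure bounded away from zero, uniformly in $\nu$. Hence $U^*<\bar U$.

**Step 4: If the machine runs forever, both bounds are tight.** Encode the variables of Proposition 5(c), and apply Lemma 2(d) with $o=\epsilon\lambda e/200$. Then $\mu=0$ and $F_i=L_i-\lambda e/200$.

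For almost every $t$ and all small enough $e$, the value $F_i(t)$ is positive on an ideal set and negative off it. So that set improves, and (4) gives $u(t)\to\bar u$ as $e\to0$. All qualified agents are accepted. By dominated convergence, $\mathrm{Imp}\to3/4$ and $U\to\bar U$. ∎

#### A.2.3 Proof of Theorem 6 for other classifiers

Give each variable one slot. Define smooth variables $y$ and continuous variables $v$, now including $e$, by
$$y(t)=\beta\int\chi(s-t)\big(f_j(s)-\tfrac12\big)\,ds,\qquad v(t)=\beta\int_{t-3}^{t+3}\big(f_j(s)-\tfrac12\big)\,ds .$$
Then $y$ is $C^1$ and $v$ is continuous.

No form contains both a variable and its derivative. So each kernel $\kappa_{ij}$ of a form is a multiple of $\chi$, $\chi'$ or $\mathbf 1_{[-3,3]}$, and the separation condition of Lemma 4 holds. The positivity condition holds for large $\beta$, because $c_i+\sum_j\int\kappa_{ij}^+$ is the form's constant term plus a positive multiple of $\beta$.

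Apply Lemma 4 with a cohort of weight $W=K+1$ for each hard form, and a cohort of weight 1 for each form $e-v_1$ and $e-v_2$. Put $r=(HW+K)/(HW+2K)$.

By Proposition 5(a), the nonnegative forms weigh at most $HW+K$ at almost every $t$. Equality requires all hard forms and one member of each pair. The $\varphi$-integral of this weight is upper semicontinuous on the weak-$*$ compact set of all $(f_j)$. As in Step 2, it follows that $\mathrm{Imp}^*\le r$, with strict inequality if the machine halts.

If the machine runs forever, the variables of Proposition 5(c) are obtained by taking $\beta(f_j(s)-\frac12)$ equal to
$$y''(s-3)\mathbf 1_{[3,4]}+y'(0)\mathbf 1_{[0,4]}+\big(y(0)-2.5\,y'(0)\big)\mathbf 1_{[0,1]}$$
for smooth variables, and to $v'(s-3)\mathbf 1_{[3,4]}+v(0)\mathbf 1_{[0,1]}$ for continuous ones. These $f_j$ lie in $[0,1]$ once $\beta$ exceeds an absolute constant. As $e\to0$, the fraction of agents who strictly prefer to improve tends to $r$.

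For deterministic classifiers, divide the line into intervals of length $2^{-k}$. On each, replace $\pi$ by the indicator of a subinterval with the same integral. As $k\to\infty$, $P_I$ and $P_M$ converge pointwise, while $P_N$ remains zero on the population. Each strict preference is eventually preserved, so the supremum is again $r$. ∎

### A.3 Proofs for Section 6

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). An instance is a biregular bipartite graph in which each edge carries a map from left labels to right labels. A labeling satisfies an edge if this map sends the left endpoint's label to the right endpoint's label. For every $\delta>0$, there are fixed label sets for which it is NP-hard to distinguish fully satisfiable instances from those where at most a $\delta$ fraction of edges can be satisfied.

Throughout, $1/\gamma\ge20$ is an integer. Rescaling $\gamma$ at the end gives the stated results.

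**Lemma 9.** *Given rows $\mathbf a_1,\dots,\mathbf a_m\in\{-1,0,1\}^n$, each containing a $+1$, with $m\ge1/\gamma$, it is NP-hard to distinguish the following cases.*

- *Yes: some $p\in\{0,1\}^n$ has $\mathbf a_i\cdot p=1$ for at least a $1-\gamma$ fraction of the rows.*
- *No: every $p\ge0$ has $\mathbf a_i\cdot p>0$ for at most a $9\gamma$ fraction of the rows.*

*Proof.* Take $\delta=\gamma^4$ and $k=\gamma^{-3}$. Introduce a variable $p_{l,v,\xi}$ for each $l\in[k]$, left vertex $v$ and left label $\xi$. Sample the following:

- a uniform right vertex, and $k$ independent uniform edges at it, with left endpoints $v_1,\dots,v_k$;
- a uniform index $l_0\in[k]$;
- a set $J$ containing each right label independently with probability $\gamma$.

Let $m_l=\sum_\xi p_{l,v_l,\xi}$. Let $m_l(J)$ be the part of this sum over the labels that edge $l$ maps into $J$. The sampled row is
$$m_{l_0}-\sum_{l\ne l_0}m_l(J).$$
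Listing all outcomes, with multiplicities matching their probabilities, gives polynomially many rows.

For a satisfying labeling, let $p$ be its indicator for every $l$. The row equals 1 unless the right vertex's label lies in $J$, which has probability $\gamma$.

For soundness, fix $p\ge0$. Normalize each $p_{l,v,\cdot}$ to a distribution, chosen arbitrarily if it is zero. Let $q_l$ be the image of the distribution at $(l,v_l)$ under the map of edge $l$, so that $m_l(J)=m_lq_l(J)$.

For $l\ne l'$, we have $\mathbb E\langle q_l,q_{l'}\rangle\le\delta$. Indeed, label each left vertex from its $l$th distribution, and label each right vertex from the conditional mean of $q_{l'}$. This random labeling satisfies an expected fraction $\mathbb E\langle q_l,q_{l'}\rangle$ of the edges.

Let $\mathcal T$ be a set of $\gamma^{-2}$ indices with the largest $m_l$, and let $Y=\sum_{l\in\mathcal T}q_l(J)$. Then $l_0\in\mathcal T$ with probability $\gamma$. If $l_0\notin\mathcal T$ and the row is positive, then $m_{l_0}>m_{l_0}Y$, so $Y<1$.

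Given the edges, $Y$ has mean $1/\gamma$ and variance at most
$$\gamma\Big(\gamma^{-2}+\sum_{l\ne l'}\langle q_l,q_{l'}\rangle\Big).$$
This bound has expectation at most $2/\gamma$. Chebyshev's inequality gives $\Pr(Y<1)\le(2/\gamma)(2\gamma)^2=8\gamma$. ∎

#### A.3.1 Proof of Theorem 7

Use one cohort of weight 1 for each row of Lemma 9, with $g_0=0$ and $\alpha=\gamma$.

*Randomized thresholds.* Apply Lemma 2 with $k_{ij}=a_{ij}/2$, $c_i=-1/(16n)$ and $1/\epsilon=200n/\gamma$. Writing $p_j$ for the mass of slot $j$, we have
$$L_i=\tfrac12\,\mathbf a_i\cdot p-\tfrac1{16n}.$$
In the Yes case, divide the 0/1 solution by $4n$, and use part (d) with $o=\epsilon^2$. Each satisfied row has $F_i\ge1/(16n)-\epsilon>0$, so $\mathrm{Imp}\ge1-\gamma$.

In the No case, consider an eligible agent in a non-exceptional cohort. Part (b) gives $o_0\ge-\epsilon^2$, and then part (a) gives $L_i\ge-\epsilon$. Hence $\mathbf a_i\cdot p>0$. It follows that $\mathrm{Imp}\le9\gamma+1/m\le10\gamma$.

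*Other classifiers.* Apply Lemma 4 with $\kappa_{ij}=\frac16a_{ij}\mathbf 1_{[-3,3]}$ and $c_i=-\frac12$. Then $L_i(t)=\mathbf a_i\cdot p(t)-\frac12$, where $p_j(t)=\frac16\int_{t-3}^{t+3}f_j$.

In the Yes case, constant 0/1 functions $f_j$ give a deterministic classifier with $\mathrm{Imp}\ge1-\gamma$. In the No case, at most a $9\gamma$ fraction of the cohorts improve at each $t$.

*Utility.* Improvers are accepted with probability at least $0.3$. So in the Yes case,
$$U\ge(1-\gamma)\big(0.3(1-\gamma)-\gamma\big)\ge0.3-2\gamma.$$
In the No case, $U\le\alpha+\mathrm{Imp}\le11\gamma$. ∎

#### A.3.2 Proof of Corollary 8

Let group $b$ be the randomized-threshold instance above. Give group $a$ the same boosts, the qualification rate $\alpha_a=0.3+4\gamma$, the symmetric triangular density $G^0_a$ on $[X,X+20D/\gamma]$, and $G_a^1\propto(1+x)G_a^0$. Set $D_1=X+20D/\gamma+6D$. Write $U_s$ and $\mathrm{Acc}_s$ for the utility and acceptance rate within group $s$, so that $U=(U_a+U_b)/2$.

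Unqualified boosts are at most $3D$, so an unqualified improver at $x$ needs $\nu((x,x+3D])\ge0.3$. The integral of $\nu((x,x+3D])$ over $x$ is at most $3D$. Hence such scores have Lebesgue measure at most $10D$. Since $G^0_a\le\gamma/(10D)$, we get $\mathrm{Imp}_a\le\gamma$ and $U_a\le0.3+5\gamma$.

A deterministic threshold $\theta\ge D_1$ accepts no unqualified agent of group $a$. As $\theta$ grows from $D_1$, the common value $U_a=\mathrm{Acc}_a$ decreases continuously from $\alpha_a$ to 0.

In group $b$, Lemma 2(b) gives $U_b\le0.3+2\gamma$, and rejecting everyone gives 0. Therefore
$$0.15\le U^*\le0.3+5\gamma.$$

In the Yes case, the lottery from Theorem 7 has $\mathrm{Imp}_b\ge1-\gamma$ and
$$0.3-2\gamma\le U_b\le\mathrm{Acc}_b\le0.3+2\epsilon+2\gamma\le\alpha_a.$$
We can therefore match its acceptance rate in group $a$. This gives a fair policy with $U\ge0.3-2\gamma$.

Finally, let $Q_b\le\gamma+\mathrm{Imp}_b$ be the fraction of group $b$ that is accepted and ends up qualified. Then $U_b=2Q_b-\mathrm{Acc}_b$ and $U_a\le\mathrm{Acc}_a$. So every fair policy has $U\le Q_b$. This is at most $11\gamma$ in the No case. For deterministic thresholds, it is at most $\gamma$ in both cases. ∎
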